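# Short Contexts, Large Tables: A Minimax Scaling Law for Amortized Causal Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-fitted networks estimate heterogeneous treatment effects by reading a dataset as context. They are trained on contexts of at most $m$ rows, and are applied to tables of $N\gg m$ rows through retrieval, ensembling or context optimization. We determine, in the worst case over priors, how much of the table such procedures can use. Suppose the prior has entropy at most $I$ and is accessible only through $Q$ calls to a network that is accurate on all but a fraction $\zeta$ of training contexts. Then the minimax squared error for conditional treatment effects is of order $I/n_\star$, where

$$
n_\star=\min\Big\{\,m\max\Big(1,\frac{\log\min(Q,1/\zeta)}{I}\Big),\ \ \sqrt{mN},\ \ \frac{m^2}{I}\,\Big\}.
$$

We assume bounded outcomes, fixed overlap, a design that is uninformative about the outcome mechanism, $160\log N\le I\le m\le N/2$, $\zeta\le1/20$, and a network tolerance between $e^{-I/8}$ and $I/m$. The rate is attained by drawing random contexts and keeping the best on held-out rows. With at most $e^I$ calls, no procedure improves on one random context by more than a constant factor in the worst case. The barriers $\sqrt{mN}$ and $m^2/I$ persist even with access to the network's weights.

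## 1 Introduction

Deciding whom to treat requires estimating how a treatment's effect varies across individuals. Such variation is often small, so large datasets matter. CausalPFN [1] amortizes this estimation problem. Following the prior-fitted network (PFN) approach [2], it trains a transformer on simulated causal tasks to output posterior distributions of expected potential outcomes. Its consistency theorem concerns the exact posterior as the context grows without bound.

The network itself has a bounded window. Its causal training uses at most 2,048 rows, while its marketing benchmarks have up to 2.5 million. It has the best average score among five methods on subsampled tables and the worst on the full ones. Its authors conjecture that their retrieval heuristic is responsible, and they list both scalability and finite-sample theory as open limitations.

Many other ways of applying a short-context network to a long table exist. They include nearest-neighbour retrieval and fine-tuning [3], learned contexts [4], boosting [5] and distribution matching [6]. This raises a question about all of them at once: given a well-trained short-context network and a large table, what is the best achievable accuracy, and how many forward passes does it take?

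We answer this up to constants in the minimax sense, under the conditions stated in the abstract. With a prior of entropy $I$, a Bayesian learner that reads the whole table achieves squared error of order $I/N$. We show that a bounded window replaces $N$ by the effective sample size $n_\star$. Our contributions are as follows.

***(i)*** We prove matching upper and lower bounds jointly in the window, the table size, the number of calls and the network's failure rate (Theorem 1). For absolute error and policy regret, the assumption on the design can be dropped (Corollary 2).

***(ii)*** We give a finite-sample guarantee for selecting the best of many random contexts (Theorem 3). It needs a prior-mass condition in place of finite entropy, and it allows a misspecified prior. The procedure uses no pilot estimator and never evaluates a long-context posterior.

***(iii)*** We prove lower bounds that hold in randomized trials with binary outcomes and allow adaptive, fabricated contexts (Theorem 4). Three of the four also hold for procedures that inspect or fine-tune the network.

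## 2 Background

**Causal Effect Estimation.** A row is $Z=(W,Y)$. Here $W=(X,T)$ consists of covariates and a binary treatment, and $Y=Y_T\in[0,1]$ is the observed potential outcome. We call the law of $W$ the *design*. The conditional expected potential outcomes (CEPOs) are $\mu_t(x)=\mathbb E[Y_t\mid X=x]$, and the conditional average treatment effect is $\tau=\mu_1-\mu_0$. All maps are assumed measurable, and logarithms are natural.

**Assumption 1 (Ignorability and Overlap).** $Y_t\perp T\mid X$ for $t=0,1$, and $\omega\le P(T=1\mid X)\le1-\omega$ for a fixed $\omega\in(0,1/2]$.

Write $P^\star$ for the true law of a row and $\|\cdot\|$ for the $L^2(P^\star)$ norm. Under Assumption 1, the regression function $f^\star(x,t)=\mathbb E[Y\mid X=x,T=t]$ equals $\mu_t(x)$. We use three losses, with expectations over a fresh $X$:

$$
\mathrm{PEHE}=\big(\mathbb E(\hat\tau-\tau)^2\big)^{1/2},\qquad
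\mathrm{MAE}=\mathbb E|\hat\tau-\tau|,\qquad
\mathrm{Reg}=\mathbb E\big[\tau\,(\mathbf 1\{\tau>0\}-\mathbf 1\{\hat\tau>0\})\big].
$$

The last is the regret of treating when $\hat\tau>0$. We always have $\mathrm{Reg}\le\mathrm{MAE}\le\mathrm{PEHE}$. For $\hat\tau=g(\cdot,1)-g(\cdot,0)$, overlap gives

$$
\mathrm{PEHE}^2\le\frac2\omega\|g-f^\star\|^2,\qquad \mathrm{MAE}\le\frac1\omega\|g-f^\star\|_{L^1(P^\star)}. \tag{1}
$$

**Bayesian Causal Inference.** A prior $\pi$ is a distribution over parameters $\psi$. Each $\psi$ indexes a process satisfying Assumption 1, whose rows have law $P_\psi$ and density $p_\psi$ with respect to a common $\sigma$-finite measure. A *context* $S$ is a finite sequence of rows. It determines a posterior $\pi_S$ and a predictive law $P_S$ with density $p_S=\int p_\psi\,d\pi_S$. Put $f_S(w)=\mathbb E_{P_S}[Y\mid W=w]$.

**Assumption 2 (Uninformative Design).** All the laws $P_\psi$ have the same design as $P^\star$.

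This covers priors that draw the design independently of the outcome mechanism. The design then cancels from the posterior of the outcome mechanism, so it may be fixed at its true, unknown value. Confounding by $X$ is allowed. Under Assumption 2, $f_S(x,t)$ is the mean of the posterior distribution of $\mu_t(x)$, which [1] calls the CEPO-PPD.

**Prior-Fitted Networks with a Bounded Window.** A *network* maps a context $S$ of at most $m$ rows and a query $w$ to a distribution on $[0,1]$. We denote its mean by $g_S(w)$. A *random context from $P$* has length uniform on $\{0,\dots,m\}$ and independent rows from $P$.

**Definition 1 (Accuracy).** Draw $\psi\sim\pi$ and a random context $S$ from $P_\psi$. The network is *$(\eta,\zeta)$-accurate for $\pi$* if

$$
\Pr\big(\|g_S-f_S\|_{L^2(P_\psi)}>\eta\big)\le\zeta .
$$

It is *uniformly $\eta$-accurate* if its output is within $\eta$ of the CEPO-PPD in total variation, for every query and every context of at most $m$ rows with positive marginal likelihood.

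Under Assumption 2, uniform accuracy implies $(\eta,0)$-accuracy. A small training loss also implies accuracy. Suppose the expected KL divergence from the CEPO-PPD to the network's output is $\mathcal E$, with contexts as above and queries drawn from the design. Then Pinsker's and Markov's inequalities give $(\eta,\mathcal E/(2\eta^2))$-accuracy.

## 3 The Mathematical Framework of Large-Table Inference

We model a practitioner who holds a table and a pretrained network. What they know about the prior comes from the network.

**Definition 2 (Wrapper).** A *$Q$-call wrapper*, for $Q\in\{1,2,\dots,\infty\}$, is a randomized procedure that reads a table of $N$ rows, makes at most $Q$ calls, and returns $\hat\tau$. A call submits any context of at most $m$ rows and receives the network's output at every query. Calls may be adaptive, and their rows need not come from the table. All other computation is free.

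**Definition 3 (Minimax Error).** An *instance* consists of a covariate space, a countably supported prior $\pi$ with Shannon entropy at most $I$ satisfying Assumptions 1 and 2, and a network that is $(\eta,\zeta)$-accurate for $\pi$. We draw $\psi^\star\sim\pi$ and then $N$ independent rows from $P^\star=P_{\psi^\star}$. The wrapper knows the covariate space and the numerical parameters. The minimax error $\mathfrak M$ is the infimum of all $e$ such that some $Q$-call wrapper has $\mathrm{PEHE}\le e$ with probability at least $0.9$ on every instance.

**Theorem 1 (Scaling Law).** *Suppose that*

$$
160\log N\le I\le m\le N/2, \tag{2}
$$

*that $e^{-I/8}\le\eta\le I/m$, and that $0\le\zeta\le1/20$. Set*

$$
\kappa=\max\Big\{1,\frac{\log\min(Q,1/\zeta)}{I}\Big\},\qquad
n_\star=\min\Big\{\kappa m,\ \sqrt{mN},\ \frac{m^2}{I}\Big\}.
$$

*There are universal constants $c,C>0$ such that*

$$
c\,\frac{I}{n_\star}\ \le\ \mathfrak M^2\ \le\ \frac C\omega\,\frac{I}{n_\star}.
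$$

*(Proof sketch)* A typical random context has squared error $O(I/m)$. We show that a fraction $\exp(-O(nI/m))$ of random contexts have squared error $O(I/n)$, provided $n\lesssim m^2/I$. Finding one takes $\log Q\asymp nI/m$ draws, and the network must fail on a still smaller fraction of contexts. Recognizing it on held-out rows costs $(\log Q)/N\asymp nI/(mN)$. This cost is at most of order $I/n$ when $n\lesssim\sqrt{mN}$. For the converse, we build many priors whose short-context posteriors are nearly identical but whose typical treatment effects differ. Complete proofs are in Appendices A–C.

*(Remark 1)* Taking $m\asymp N$ gives $n_\star\asymp N$, the full-table rate. When $m=o(N)$, this rate is out of reach for every budget, because $n_\star\le\sqrt{mN}$.

*(Remark 2)* Test-time computation and training reliability enter only through $\min(Q,1/\zeta)$. Multiplying the effective sample size by a large factor $k$ requires both quantities to be $\exp(\Omega(kI))$. Neither can substitute for the other.

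Priors built from base tables, such as that of [1], may couple the covariate law to the outcome mechanism. The law extends to dominated priors of this kind for the two weaker losses.

**Corollary 2 (Informative Designs).** *Replace PEHE in Definition 3 by MAE or by Reg. Under the numerical conditions of Theorem 1, with or without Assumption 2, the minimax error lies between $c\sqrt{I/n_\star}$ and $(C/\omega)\sqrt{I/n_\star}$.*

## 4 Implementing an Optimal Wrapper

**Best-of-$Q$ Contexts.** The wrapper has four steps.

1. Split the table into a pool of $L=\lfloor N/2\rfloor$ rows and a validation set.
2. Draw contexts $S_1,\dots,S_Q$ independently. Each has length uniform on $\{0,\dots,m\}$ and is sampled from the pool without replacement.
3. Let $\hat g$ be the function among $g_{S_1},\dots,g_{S_Q}$ with the smallest squared error on the observed validation outcomes.
4. Return $\hat\tau=\hat g(\cdot,1)-\hat g(\cdot,0)$.

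It needs neither propensity scores nor counterfactual labels.

**A Guarantee at Each Data-Generating Process.** We measure how well the prior fits the truth by Barron's index of resolvability [7], multiplied by the sample size:

$$
J_n=-\log\int\exp\{-n\,\mathrm{KL}(P^\star\|P_\psi)\}\,\pi(d\psi).
$$

The classical bound on the Bayesian predictor's risk, averaged over its first $n$ observations, is $J_n/n$. The next theorem attains this bound while showing the network at most $m\le n$ rows at a time.

**Theorem 3 (Best-of-$Q$ Contexts).** *For every $\delta\in(0,1)$ there is $C_\delta\ge1$ with the following property. Let $\pi$ be any prior and $P^\star$ any law satisfying Assumptions 1 and 2. The law $P^\star$ need not belong to the model. Let $1\le m\le n\le L$ and $\max(1,J_n)\le J<\infty$. Let $\zeta^\star$ be the probability that $\|g_S-f_S\|>\eta$ for a random context from $P^\star$. If*

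$$
\min\Big\{m,\ \log Q,\ \log\frac1{\zeta^\star}\Big\}\ \ge\ C_\delta\,\frac{nJ}{m}, \tag{3}
$$

*then, with probability at least $1-\delta$,*

$$
\mathrm{PEHE}^2\ \le\ \frac{C_\delta}{\omega}\Big(\frac Jn+\frac{\log Q}{N}+\eta^2\Big).
$$

*(Proof sketch)* Imagine a guide who knows $P^\star$ and scans the pool. The guide keeps each row with a small base probability, increased when the current posterior underpredicts that row. The Bayesian regret inequality bounds the sum of squares of these increases. This one bound controls the error of the resulting context, its length, and the KL divergence between guided and blind sampling. The divergence is $O(nJ/m)$, so blind sampling succeeds within $\exp(O(nJ/m))$ attempts.

*(Remark 3)* Suppose a nonparametric prior has $J_n\lesssim n^\gamma$ with $0<\gamma<1$, and $\zeta^\star=0$. Using a suitable part of the budget, the wrapper has squared error $O(n^{\gamma-1}+\eta^2)$. Here $n$ is a small constant times

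$$
\min\{(m\log Q)^{1/(1+\gamma)},\ \sqrt{mN},\ m^{2/(1+\gamma)}\},
$$

provided this value of $n$ is at least $m$.

## 5 Limits of Retrieval and Fine-Tuning

**Theorem 4 (Lower Bounds).** *Assume (2) and put $\eta_0=e^{-I/8}$. In each case below there is a prior of entropy at most $I$, supported on balanced randomized trials with binary outcomes and a common design, under which $\mathrm{Reg}\ge\varepsilon/9$ with probability at least $0.9$. The prior may depend on the procedure.*

| Case | Procedure | Accuracy of the network | $\varepsilon^2$ |
|---|---|---|---|
| (a) | any $Q$-call wrapper | uniform, $\eta_0$ | $I/(2048\kappa m)$ |
| (b) | any estimator given the network | $(\eta_0,\zeta)$ | $I/(2048\kappa m)$ |
| (c) | any estimator given the network | uniform, $\eta_0$ | $I/(512\sqrt{mN})$ |
| (d) | any estimator given the network | uniform, $\eta_0$ | $I^2/(1024m^2)$ |

*In (a), $\kappa=\max\{1,(\log Q)/I\}$. In (b), $\kappa=\max\{1,\log(1/\zeta)/I\}$. Both cases assume $\kappa\le m/I$. In (b)–(d), the network is fixed before the estimator is chosen, and the estimator may depend on it arbitrarily.*

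Cases (b)–(d) therefore cover fine-tuning on the table and running the network beyond its training window. Case (a) uses $N^3$ covariate values. Retrieving a separate context for every possible query then takes $2N^3\le e^I$ calls. Thus any such rule, including that of [1], has worst-case squared error at least of order $I/m$.

**A Hard Prior.** Let $X$ be uniform on $\{1,\dots,d\}$, and let $T$ be an independent fair coin. A vector $a\in\mathbb R^d$ specifies Bernoulli potential outcomes through

$$
\mu_0(x)=\tfrac12,\qquad \mu_1(x)=\tfrac12(1+\tanh a_x).
$$

Take $d=\lfloor I\sqrt{N/m}\rfloor$ in case (c) and $d=N^3$ otherwise. Put $s^2=I/(16m)$ and $M=\lceil e^{I/2}\rceil$. In every case $0<\varepsilon<s\le1/4$.

Draw a library $H=(h_1,\dots,h_M)$ of independent uniform vectors in $\{\pm1\}^d$, and define

$$
\pi_H=\Big(1-\frac1d\Big)\frac1M\sum_{j=1}^M\delta_{\varepsilon h_j}+\frac1d\,\mathrm{Unif}\{\pm s\}^d,
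\qquad \bar\pi=\mathbb E_H\,\pi_H. \tag{4}
$$

Most of the mass lies on the library of weak effect patterns. The rest lies on stronger patterns, which we call *decoys*. A wrapper might try to probe the library by repeating a few rows many times, but such a context moves the posterior onto the decoys.

The *reference network* returns the CEPO-PPD of $\bar\pi$. It does not depend on $H$. Appendix B shows that it is nevertheless accurate for $\pi_H$ on most contexts, and on all contexts in cases (c) and (d).

## 6 Related Work

**Scaling In-Context Estimators.** Retrieval, context optimization and ensembling are studied in [3–6], and Ning et al. [8] compare uses of test-time computation empirically. The boosting theorem of [5] concerns optimization over the class generated by the weak learners. Zhu et al. [9] bound the error of retrieval through localization bias and label variance. Li and Long [10] study overfitting caused by choosing in-context examples. To our knowledge, a minimax rate over all wrappers was not previously available.

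**Statistical Theory of PFNs.** Nagler [11] analyzes the bias and variance of PFNs as the context grows. Melnychuk et al. [12] study frequentist inference on average effects. Closest in motivation, Cannella et al. [13] explain length generalization in Poisson empirical Bayes through fractional posteriors. Their regret bound stops improving at a level set by the training length. Theorem 4 gives worst-case obstructions that do not depend on how the network is extended to longer inputs.

**Teaching and Sampling.** Ma et al. [14] show, for two specific learners, that a teacher who knows the truth can improve learning by selecting a subset. Our guide follows the familiar idea of updating a multiplicative-weights learner where it errs [15, 16], and uses the rejection probability of a maximal coupling. The additional step here is to bound how often blind sampling produces such a context, which removes the teacher. We also use Bayesian resolvability [7], the $e^{\mathrm{KL}}$ principle for sampling [17], distance-based Fano bounds [18], and minimum-distance selection [19].

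## 7 Conclusions, Limitations, and Future Work

Under the conditions of Theorem 1, a short-context network can use more rows than fit in its window, and random search with validation does so at the optimal worst-case rate. The gain is logarithmic in computation and stops at $\min\{\sqrt{mN},m^2/I\}$.

The results have several limitations.

- ***(i)*** The lower bounds concern constructed priors. Retrieval can do much better under local smoothness, and we do not identify the cause of the empirical drop in [1].
- ***(ii)*** Gains beyond a constant factor take exponentially many calls in our guarantee. The constants are not optimized, and we report no experiments.
- ***(iii)*** The lower bounds do not cover tolerances below $e^{-I/8}$, priors with very small entropy, or procedures that are given the prior itself.
- ***(iv)*** The PEHE upper bound needs Assumption 2, and we do not determine the sharp dependence on overlap.
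- ***(v)*** The law concerns heterogeneous effects. In our hard instances, a difference of means estimates the average effect at the parametric rate.

A natural next step is to characterize the priors for which polynomially many calls recover the full-table rate.

## Appendix A: The Upper Bound

We repeatedly use the following consequence of data processing. For probability measures $P,P'$ and any event $A$,

$$
\mathrm{KL}(P\|P')\ \ge\ P(A)\log\frac1{P'(A)}-\log2. \tag{5}
$$

### A.1 The Frequency of Accurate Contexts

Since $J_n<\infty$, the law $P^\star$ has a density $p^\star$. Write $\mathbb E^\star$ for expectation over a fresh row from $P^\star$, and define

$$
\xi_S(z)=\Big(1-\frac{p_S(z)}{p^\star(z)}\Big)_+,\qquad R(S)=\mathbb E^\star\xi_S^2 .
$$

Under Assumption 2, $\mathbb E^\star[\xi_S\mid W]$ is the total variation distance between the two conditional laws of $Y$. Since $Y\in[0,1]$, Jensen's inequality gives

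$$
\|f_S-f^\star\|^2\le R(S). \tag{6}
$$

Let $\lambda$ be the distribution on ordered tuples of pool indices used in step 2 of the wrapper. The next lemma does not use Assumption 2.

**Lemma 5.** *Let $0<\delta\le1/2$, $1\le m\le n\le L$ and $\max(1,J_n)\le J$. Suppose $m^2\ge2nJ/\delta^2$. With probability at least $1-7\delta$ over the pool,*

$$
\lambda\Big\{S:R(S)\le\frac{6J}{\delta n}\Big\}\ \ge\ p_0:=\frac\delta8\exp\Big(-\frac{6nJ}{\delta^2m}\Big).
$$

*Proof.* **Step 1: two samplers.** Put the pool in uniformly random order $Z_1,\dots,Z_L$, and set

$$
a=\frac{\delta m}{L}\le\frac12,\qquad b=\frac n{2L}\le\frac12 .
$$

Starting from $S_0=\varnothing$, the *guided* sampler appends $Z_i$ to $S_{i-1}$ with probability $a+b\,\xi_{S_{i-1}}(Z_i)$. The *blind* sampler appends it with probability $a$. Each outputs $S_U$, where $U$ is independent and uniform on $\{0,\dots,L-1\}$. Let $\bar R=\mathbb E R(S_U)$ for the guided sampler, averaging also over the pool.

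**Step 2: the error.** Write $\ell_\psi=\log(p^\star/p_\psi)$ and $D(\psi)=\mathbb E^\star\ell_\psi$. The probability measure $\rho\propto e^{-nD}\pi$ satisfies

$$
\mathrm{KL}(\rho\|\pi)+n\int D\,d\rho=J_n\le J.
$$

The product of the successive predictive densities of the kept rows is their marginal likelihood. Jensen's inequality therefore gives, almost surely,

$$
\sum_{i\text{ kept}}\log\frac{p^\star(Z_i)}{p_{S_{i-1}}(Z_i)}
\ \le\ \mathrm{KL}(\rho\|\pi)+\sum_{i\text{ kept}}\int\ell_\psi(Z_i)\,\rho(d\psi). \tag{7}
$$

The negative part of each log-likelihood ratio has $P^\star$-mean at most one. Hence the right side is integrable, and we may take expectations term by term. Note that $Z_i$ is independent of $S_{i-1}$.

Given $S_{i-1}=S$, the $i$th term on the left has mean

$$
a\,\mathrm{KL}(P^\star\|P_S)+b\,\mathbb E^\star\Big[\xi_S\log\frac{p^\star}{p_S}\Big]\ \ge\ bR(S),
$$

because $\log(1/v)\ge1-v$.

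For the right side, let $\varphi(\ell)=e^{-\ell}-1+\ell\ge0$. For $\xi\in[0,1]$ and real $\ell$,

$$
\xi\ell\le\xi^2/4+3\varphi(\ell).
$$

This is immediate for $\ell\le0$. For $0<\ell\le1$, use $\xi\ell\le\xi^2/4+\ell^2$ and $\varphi(\ell)\ge\ell^2/3$. For $\ell>1$, convexity gives $\varphi(\ell)\ge\ell/e$.

Also $\mathbb E^\star\varphi(\ell_\psi)\le D(\psi)$. So the $i$th term on the right of (7) has conditional mean at most $bR(S)/4+(a+3b)\int D\,d\rho$. Summing over $i$ and using $(a+3b)L\le2n$ gives $\frac34bL\bar R\le2J$. Thus

$$
\bar R\le6J/n. \tag{8}
$$

**Step 3: the length.** By Cauchy–Schwarz and (8),

$$
\mathbb E|S_U|\le aL+bL\sqrt{\bar R}\le\delta m+\sqrt{3nJ/2}\le2\delta m. \tag{9}
$$

**Step 4: the divergence.** Given the pool, let $\sigma$ and $\beta$ be the laws of the guided and blind outputs, viewed as tuples of pool indices. We have

$$
\mathrm{KL}\big(\mathrm{Ber}(a+v)\,\|\,\mathrm{Ber}(a)\big)\le \frac{v^2}{a(1-a)}\le\frac{2v^2}a .
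$$

Apply the chain rule to the keep decisions, conditionally on the ordered pool, and then apply data processing. This yields

$$
\mathbb E\,\mathrm{KL}(\sigma\|\beta)\le\frac{2b^2L\bar R}{a}\le\frac{3nJ}{\delta m}. \tag{10}
$$

**Step 5: change of measure.** Let $\mathcal G$ be the set of tuples with $|S|\le m$ and $R(S)\le6J/(\delta n)$. By (8), (9) and Markov's inequality, $\mathbb E\,\sigma(\mathcal G^c)\le3\delta$. Combining this with (10), with probability at least $1-7\delta$ we have both

$$
\sigma(\mathcal G)\ge\frac12\qquad\text{and}\qquad \mathrm{KL}(\sigma\|\beta)\le\frac{3nJ}{\delta^2m}.
$$

On this event, (5) gives $\beta(\mathcal G)\ge\frac14\exp(-6nJ/(\delta^2m))$.

Conditionally on the length, both $\beta$ and $\lambda$ are uniform. The blind sampler spends expected time at most $1/a$ at each length. Therefore

$$
\beta(|S|=k)\le\frac1{aL}=\frac1{\delta m}\le\frac{2}{\delta(m+1)}.
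$$

It follows that $\lambda(\mathcal G)\ge(\delta/2)\beta(\mathcal G)\ge p_0$. ∎

### A.2 Proof of Theorem 3

It suffices to obtain failure probability $10\delta$ for small $\delta$ and then rescale. Since $nJ/m\ge1$, condition (3) with a large enough constant implies

$$
m^2\ge\frac{2nJ}{\delta^2},\qquad \zeta^\star\le\frac{\delta p_0}2,\qquad Qp_0\ge2\log\frac1\delta .
$$

Averaged over the pool, a draw from $\lambda$ is a random context from $P^\star$. So with probability at least $1-\delta$, the tuples with $\|g_S-f_S\|>\eta$ have $\lambda$-mass at most $p_0/2$.

On this event and that of Lemma 5, each draw has probability at least $p_0/2$ of satisfying

$$
R(S)\le\frac{6J}{\delta n}\qquad\text{and}\qquad\|g_S-f_S\|\le\eta. \tag{11}
$$

Some draw satisfies (11), except with further probability $e^{-Qp_0/2}\le\delta$. Put $v_j=\|g_{S_j}-f^\star\|^2$. By (6), we then have $\min_jv_j\le12J/(\delta n)+2\eta^2$.

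Now condition on the pool and the contexts. The variable

$$
(Y-g_{S_j}(W))^2-(Y-f^\star(W))^2
$$

lies in $[-1,1]$, has mean $v_j$, and has second moment at most $4v_j$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every validation average is within $v_j/2+C\log(2Q/\delta)/N$ of its mean. The empirical minimizer then satisfies

$$
\|\hat g-f^\star\|^2\le3\min_jv_j+\frac{4C\log(2Q/\delta)}N .
$$

Since $\log Q\ge1$, the theorem follows from (1). ∎

## Appendix B: The Lower Bounds

We use the construction (4). Condition (2) implies $N>2000$ and $I>1000$. In all four cases,

$$
1000\le d\le N^3,\qquad N\varepsilon^2\le d/256. \tag{12}
$$

The entropy of $\pi_H$ is at most $\log2+\log M+d^{-1}\log2^d\le I$. Contexts containing rows outside $\{1,\dots,d\}\times\{0,1\}^2$ receive a fixed default answer, so they can be ignored.

### B.1 Estimation without the Library

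**Lemma 6.** *Let $\hat\tau$ depend only on the table and independent randomness. Averaged over $H$, the truth drawn from $\pi_H$, and the table, $\Pr(\mathrm{Reg}\ge\varepsilon/9)\ge0.96$.*

*Proof.* Condition on the truth being a library element $\varepsilon h$. Then $h$ is uniform on $\{\pm1\}^d$. Comparing with a table whose outcomes are fair coins shows that the mutual information between $h$ and the table is at most $(N/2)\tanh^2\varepsilon$. By (12), this is at most $d/512$.

Set $\hat h(x)=1$ if $\hat\tau(x)>0$, and $\hat h(x)=-1$ otherwise. Let $A$ be the event that $\hat h$ and $h$ differ in at most $d/4$ coordinates. If they were independent, Hoeffding's inequality would give $\Pr(A)\le e^{-d/8}$. So (5) gives

$$
\Pr(A)\le\frac{d/512+\log2}{d/8}\le0.03 .
$$

Outside $A$, the regret is at least $(\tanh\varepsilon)/8\ge\varepsilon/9$. Finally, the truth lies in the library with probability $1-1/d\ge0.999$. ∎

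### B.2 What a Context Reveals

Say that $S$ *exposes* $H$ if, at some query, the CEPO-PPDs under $\pi_H$ and $\bar\pi$ differ by more than $\eta_0$ in total variation. Only treated rows and treated queries matter.

Let $k\le m$ be the number of treated rows in $S$. Let $u_x$ be the sum of $2y-1$ over those with covariate $x$, so that $\sum_x|u_x|\le m$. The likelihood of $\varepsilon h$, divided by the average likelihood of the decoys, is

$$
\Lambda(h)=\Big(\frac{\cosh s}{\cosh\varepsilon}\Big)^k\ \prod_{x=1}^d\frac{e^{\varepsilon h(x)u_x}}{\cosh(su_x)}. \tag{13}
$$

The first factor is at most $e^{ms^2/2}=e^{I/32}$.

For a covariate $x$ and a sign $v\in\{\pm1\}$, define

$$
V(h)=\Lambda(h)\,\mathbf 1\{h(x)=v\},\qquad
\Delta_{x,v}=\frac1M\sum_{j=1}^MV(h_j)-\mathbb E_{h\sim\mathrm{Unif}}V(h).
$$

Divide the two unnormalized posterior laws of $\mu_1(x)$ by the average decoy likelihood. The resulting measures share a decoy component of mass $1/d$. They differ in $\ell^1$ norm by at most $|\Delta_{x,1}|+|\Delta_{x,-1}|$. After normalization, their total variation distance is thus at most $d(|\Delta_{x,1}|+|\Delta_{x,-1}|)$. Consequently,

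$$
S\text{ exposes }H\quad\Longrightarrow\quad|\Delta_{x,v}|>\frac{\eta_0}{2d}\ \text{ for some }x,v. \tag{14}
$$

**Lemma 7.** *In cases (c) and (d), with probability at least $0.99$, no context of at most $m$ rows exposes $H$.*

*Proof.* For $\theta\in(0,1)$,

$$
\sup_{t\ge0}\,(\theta t-\log\cosh t)=\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac{1+\theta}2\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac12\big)\Big)\le\theta^2 .
$$

Taking $\theta=\varepsilon/s$ shows that the logarithm of the product in (13) is at most $d\varepsilon^2/s^2$. It is also at most $m\varepsilon$. The first bound is at most $I/32$ in case (c), and the second equals $I/32$ in case (d). In both cases, $0\le V\le e^{I/16}$ for every context.

Hoeffding's inequality and (2) now give

$$
\Pr\Big(|\Delta_{x,v}|>\frac{\eta_0}{2d}\Big)\le2\exp\Big(-\frac{e^{I/8}}{2d^2}\Big)\le2\exp(-N^{13}).
$$

There are at most $2d(4d+1)^m\le(5N^3)^N$ triples $(S,x,v)$. A union bound and (14) finish the proof. ∎

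**Lemma 8.** *Consider case (a) or (b). Suppose $h_1,\dots,h_M$ are independent and all uniform, except possibly one. Suppose the exceptional vector has independent coordinates, with means at most $\varepsilon$ in absolute value. Then any fixed context of at most $m$ rows exposes $H$ with probability at most $2d\,e^{-4\kappa I}$.*

*Proof.* Put $r=s^2/\varepsilon^2=128\kappa$. Since $\kappa\le m/I$, we have $2\le r\le N$.

If a sign $\chi$ satisfies $|\mathbb E\chi|\le\varepsilon$, then

$$
\mathbb E\,e^{r\varepsilon\chi u}
\le\cosh(r\varepsilon u)\,(1+r\varepsilon^2|u|)
\le\cosh(su)^r\,e^{r\varepsilon^2|u|}.
$$

The last step uses $r\varepsilon=\sqrt r\,s$ and the fact that $t^{-2}\log\cosh t$ decreases for $t>0$. Multiplying over coordinates in (13), the hyperbolic cosines cancel. For every $j$ this leaves

$$
\|V(h_j)\|_{L^r}\le e^{I/32+m\varepsilon^2}\le e^{I/16}.
$$

By symmetrization and Khintchine's inequality, the centered sum over the uniform vectors has $L^r$ norm at most $2\sqrt{rM}\,e^{I/16}$. The exceptional term, minus the uniform mean, has norm at most $2e^{I/16}$. Hence

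$$
\|\Delta_{x,v}\|_{L^r}\le4\sqrt{r/M}\,e^{I/16}\le4\sqrt r\,e^{-3I/16}.
$$

Condition (2) gives $8d\sqrt r\le N^5\le e^{I/32}$. By Markov's inequality,

$$
\Pr\Big(|\Delta_{x,v}|>\frac{\eta_0}{2d}\Big)\le\big(8d\sqrt r\,e^{-I/16}\big)^r\le e^{-rI/32}=e^{-4\kappa I}.
$$

Sum over $(x,v)$ and apply (14). ∎

### B.3 Proof of Theorem 4

**Cases (c) and (d).** Use the reference network. It does not depend on $H$, so Lemma 6 applies to every estimator built from it. By Lemma 7, it is uniformly $\eta_0$-accurate for $\pi_H$ with probability at least $0.99$. With probability at least $0.95$, therefore, the network is accurate and the regret is at least $\varepsilon/9$. Some fixed $H$ for which the network is accurate must then have the required regret with probability at least $0.9$.

**Case (b).** Again use the reference network. Draw $H$, a parameter from $\pi_H$, and a random context $S$ from that parameter. We bound the probability that $S$ exposes $H$.

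If the parameter is a decoy, then $S$ is independent of $H$, and Lemma 8 applies directly.

If it is the $j$th library element, compare the law of $(H,S)$ with the law in which all outcomes are independent fair coins. The likelihood ratio is

$$
\prod_{\text{treated rows}}\big(1+(2y-1)h_j(x)\tanh\varepsilon\big).
$$

Under the fair-coin law, its second moment is at most $(1+\varepsilon^2)^m\le e^{I/16}$, and $S$ is independent of $H$. So Cauchy–Schwarz and Lemma 8 apply.

In either situation,

$$
\Pr(S\text{ exposes }H)\le\big(2d\,e^{I/16-4\kappa I}\big)^{1/2}\le e^{-3\kappa I/2}\le\zeta e^{-I/2}.
$$

By Markov's inequality, the conditional probability of exposure given $H$ is at most $\zeta$, except on a set of libraries of probability $e^{-I/2}<0.01$. Outside that set the reference network is $(\eta_0,\zeta)$-accurate. Conclude as in cases (c) and (d).

**Case (a).** Define a network that returns the exact CEPO-PPD of $\pi_H$ on contexts exposing $H$, and agrees with the reference network on all others. By construction, it is uniformly $\eta_0$-accurate for $\pi_H$.

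Run the wrapper on both networks, with the same table and random seed. The two runs agree unless the run on the reference network submits an exposing context. The contexts in that run are functions of the table and the seed alone.

With probability at least $1-1/N$, the table has no repeated covariate. Condition on such a table, on the seed, and on which library index or decoy generated the table. The submitted contexts are now fixed.

Under this conditioning, the vectors $h_j$ remain independent. All are uniform except the true one, if there is one. Its coordinates are independent, and each has been observed at most once, so their means belong to $\{0,\pm\tanh\varepsilon\}$. Lemma 8 therefore applies. The two runs differ with probability at most

$$
\frac1N+2dQ\,e^{-4\kappa I}\le\frac1N+2N^3e^{-3I}<0.01 .
$$

Lemma 6 applies to the run on the reference network. So the actual run has regret at least $\varepsilon/9$ with probability at least $0.95$ on average over $H$, and hence for some fixed $H$. ∎

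## Appendix C: The Scaling Law

### C.1 Proof of Theorem 1

**Lower Bound.** Every network in Theorem 4 is $(\eta,\zeta)$-accurate, and $\mathrm{PEHE}\ge\mathrm{Reg}$. Cases (c) and (d) give the terms $\sqrt{mN}$ and $m^2/I$. If $\kappa\le m/I$, the term $\kappa m$ follows from case (a) when $Q\le1/\zeta$, and from case (b) otherwise. If $\kappa>m/I$, then $\kappa m>m^2/I$, so this term is not the minimum.

**Upper Bound.** Take $\delta=1/30$, $J=30I$, $c_0=1/(60C_\delta)$ and $n=c_0n_\star$. Note that $\eta^2\le I^2/m^2\le I/n_\star$.

*Suppose $n\ge m$.* Then $\kappa>1$, so $\kappa I=\log\min(Q,1/\zeta)$. Also $n\le L$, and the definition of $n_\star$ gives

$$
C_\delta\frac{nJ}m\le\frac12\min\{\kappa I,\ m\}.
$$

Run the wrapper of Section 4 with $Q'=\lceil\exp(C_\delta nJ/m)\rceil\le Q$ contexts.

We have $J_n\le\log(1/\pi(\{\psi^\star\}))$, whose mean is at most $I$. We also have $\mathbb E\zeta^\star\le\zeta$. So with probability at least $1-2\delta$ over $\psi^\star$,

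$$
J_n\le J\qquad\text{and}\qquad\zeta^\star\le30\zeta\le e^{-\kappa I/2}.
$$

Condition (3) then holds. By Theorem 3, with total probability at least $0.9$,

$$
\omega\,\mathrm{PEHE}^2\lesssim\frac In+\frac{nI}{mN}+\eta^2\lesssim\frac I{n_\star},
$$

where the last step uses $n^2\le mN$.

*Suppose $n<m$.* Use a single random context $S$. Apply (7) to $m+1$ independent rows, keeping all of them, with $\rho=\delta_{\psi^\star}$. Averaging over $\psi^\star$ gives

$$
\mathbb E\,\mathrm{KL}(P^\star\|P_S)\le\frac I{m+1}. \tag{15}
$$

Pinsker's inequality, applied conditionally on $W$, gives $\mathbb E\|f_S-f^\star\|^2\le I/(2m)$. Since $\zeta\le1/20$, with probability at least $0.9$ we have both $\|f_S-f^\star\|^2\le10I/m$ and $\|g_S-f_S\|\le\eta$. As $m>c_0n_\star$, the claim follows from (1). ∎

### C.2 Proof of Corollary 2

The lower bound was proved for regret, on instances that satisfy Assumption 2. It remains to bound MAE from above without that assumption. Two steps change. Write $\|\cdot\|_1$ for the $L^1(P^\star)$ norm.

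**Replacing (6).** Let $\phi=\operatorname{sign}(f^\star-f_S)$. The function $\phi(W)(Y-f_S(W))$ lies in $[-1,1]$. Its mean is zero under $P_S$ and $\|f_S-f^\star\|_1$ under $P^\star$. Hence

$$
\|f_S-f^\star\|_1\le2\,\mathrm{TV}(P^\star,P_S)=2\,\mathbb E^\star\xi_S\le2\sqrt{R(S)}. \tag{16}
$$

Neither Lemma 5 nor the derivation of (11) used Assumption 2. So, with the same probability as before, some candidate $g_j=g_{S_j}$ has $L^1$ error at most $e_0=\eta+2\sqrt{6J/(\delta n)}$.

**Replacing the Validation Rule.** Let $\phi_{kl}=\operatorname{sign}(g_k-g_l)$. Select the index $\hat\jmath$ that minimizes

$$
\max_{k,l}\ \big|\widehat{\mathbb E}\,[\phi_{kl}(W)(Y-g_j(W))]\big|
$$

over $j$, where $\widehat{\mathbb E}$ is the validation average. By Hoeffding's inequality, with probability at least $1-\delta$ all these averages are within $t=C\sqrt{\log(2Q'/\delta)/N}$ of their means.

Let $j$ be a candidate with error at most $e_0$. Its criterion is at most $e_0+t$, and so is that of $\hat\jmath$. Therefore

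$$
\|g_{\hat\jmath}-g_j\|_1=\mathbb E^\star[\phi_{\hat\jmath j}(Y-g_j)]-\mathbb E^\star[\phi_{\hat\jmath j}(Y-g_{\hat\jmath})]\le2e_0+2t,
$$

and $\|g_{\hat\jmath}-f^\star\|_1\le3e_0+2t$.

With the choices of $n$ and $Q'$ in Appendix C.1, this is $O(\sqrt{I/n_\star})$. In the case $n<m$, the same order follows from (15), Pinsker's inequality and the first inequality in (16). The second inequality in (1) completes the proof. ∎
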